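\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Sgn}{\operatorname{Sgn}}

\begin{document}
\title{Communication-Free Cooperative Tracking with Unsynchronized Clocks: A Speed Limit and an Order-Optimal Time-Based Generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the best accuracy of distributed consensus tracking is determined, up to constants in the exponent, when the clocks of the followers differ by at most $\theta$. The followers are integrator chains of order $m\ge2$ with bounded inputs and with disturbances whose bound is positive and below the input bound. They exchange no messages and measure only a weighted sum of relative states. The guarantee must hold on all leader-rooted time-varying networks of all sizes. Firstly, a sliding mode protocol with a staircase time-based generator is designed. From a bounded set of initial states, it tracks exactly from a prescribed time $T$ on if $\theta=0$, and its error decays after $T$ at a rate proportional to $1/\theta$ if $\theta>0$ is small. Secondly, it is proved that no odd protocol shared by the followers and resting at consensus can improve this rate by more than a constant factor, whatever its memory, nonlinearity or time dependence. The lower bound already holds on switching trees of depth two with weights arbitrarily close to one. Hence, in this class, exact tracking by a network-independent deadline is possible if and only if the clocks agree exactly. Finally, a closed-form example illustrates the obstruction.
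\end{abstract}

\section{Introduction}
Consensus and distributed tracking are basic tasks of cooperative control \cite{OSM}. Signum feedback lets the followers track a leader with an unknown bounded input \cite{CRM,CR}, and fixed-time stability \cite{Polyakov} asks in addition for a settling time that is known in advance.

A popular way to assign this time is to schedule the gains by a clock. The time-based generator of \cite{Morasso} was applied to practical fixed-time consensus in \cite{Ning}, and gains that are singular at the deadline were used in \cite{Song,Wang}. Chen, Zhao, Wen, Shi and Yu \cite{Chen} treated disturbed double integrators by combining distributed observers with a linear sliding surface whose slope is set by a generator.

The networked designs among these use the same time function at all agents. In \cite{Chen} this requirement is delegated to clock synchronization algorithms such as \cite{Carli}. In \cite[Remark 4]{Aldana1} it is listed as a drawback of time-varying gains. Synchronization always leaves a residual error when message delays are uncertain \cite{LL}. It is therefore natural to ask what this error costs, and whether a better protocol, perhaps one with memory, can avoid the cost.

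The known limitations do not answer this question. Singular gains are fragile under measurement noise \cite{Aldana2}. A loop with $\|\dot z\|\le L(t)\|z\|$ contracts at best by the factor $\exp(-\int L)$ \cite{Aal}, but relay feedback obeys no such inequality. The closest network result is the scale fragility of \cite{Tegling}: linear consensus with fixed gains loses stability on suitable large graphs when the agents have order at least two. It concerns one linear law, and it can be avoided by passing messages \cite{Hansson}. None of these results involves clock errors or covers general dynamic protocols.

Motivated by this, three contributions are made here. They concern disturbed integrator chains of order $m\ge2$ with bounded inputs, which measure only the weighted sum of their relative states and whose clocks differ by at most $\theta$. All guarantees are uniform over the networks and their sizes.

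Firstly, the sliding surface of \cite{Chen} is used without observers and with a staircase slope. From a bounded set of initial errors it gives exact prescribed-time tracking for $\theta=0$, and a decay rate of order $1/\theta$ for small $\theta>0$ (Theorem~\ref{upper}).

Secondly, and mainly, a matching lower bound is proved for every odd protocol that rests at consensus, with arbitrary memory and time dependence (Theorem~\ref{lower}). In this class, practical rather than exact fixed-time tracking is therefore unavoidable, and a bounded generator is optimal up to constants in the exponent.

Thirdly, autonomous protocols of this class, dynamic ones included, are shown to admit no network-independent settling time even when all followers start together (Corollary~\ref{auto}).

The lower bound compares time-shifted executions, an idea taken from the theory of clock synchronization \cite{LL}. The new point is that shifted copies of one trajectory can hide the leader from a follower, unless that trajectory solves a linear equation with constant coefficients. The hiding can moreover be renewed for as long as the protocol tries to converge faster.

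Section~\ref{pre} contains the preliminaries. The protocol and the lower bound are presented in Section~\ref{main}. An example is worked out in Section~\ref{ex}, and Section~\ref{con} concludes the paper.

\section{Mathematical preliminaries}\label{pre}

\subsection{Notations}
The maximum norm and its induced matrix norm are written $\|\cdot\|$, and $D=d/dt$. Let $b_1,\dots,b_m$ be the standard basis of $\mathbb R^m$, let $b=b_m$, and let $J$ be the shift matrix, $Jz=(z_2,\dots,z_m,0)^T$. The set $\Sgn(s)$ is $\{s/|s|\}$ for $s\ne0$ and $[-1,1]$ for $s=0$. A \emph{motion} is a locally absolutely continuous curve $p$ with $\dot p=Jp+bv$, and the scalar function $v$ is its \emph{drive}. Signals are measurable, and relations between them hold almost everywhere.

\subsection{Graph Theory}
Node $0$ is the leader and nodes $1,\dots,n$ are the followers. The weight $a_{ij}(t)\ge0$ is positive when follower $i$ senses node $j$, and there is then an edge from $j$ to $i$. The followers know neither $n$ nor the weights.

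\begin{assumption}\label{graph}
For almost every $t$, there is a directed path from the leader to every follower.
\end{assumption}

For $0<\varepsilon<1$, an \emph{$\varepsilon$-tree network} is a network with the following properties. At each time its graph is a tree of depth at most two rooted at the leader, in which the links between followers are two-way. All nonzero weights lie in $[1-\varepsilon,1+\varepsilon]$. Each follower changes its parent at most twice.

\subsection{Time-Based Generator}
In \cite{Ning,Chen}, a function $\xi$ rises from $0$ to $1$ on $[0,T]$ and generates the gain $h=k\dot\xi/(1-\xi+\delta)$, where $\delta>0$ keeps $h$ bounded. A staircase gain is used here. For $\ell\ge1$ and an integer $k_*\ge0$, put
\[
t_k=(1-2^{-k})T,\qquad h_k=2^{k+1}\ell/T,
\]
so that $t_{k+1}-t_k=\ell/h_k$, and let
\begin{equation}\label{stair}
h(t)=\begin{cases}h_k,& t_k\le t<t_{k+1},\ k<k_*,\\ h_{k_*},& t\ge t_{k_*}.\end{cases}
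\end{equation}
The cap $h_{k_*}$ plays the role of $\delta$. The value $k_*=\infty$ is also allowed, and then $h(t)=h_0$ for $t\ge T$.

\subsection{Problem Description}
Let $m\ge2$. The leader and the followers obey
\[
x_0^{(m)}=u_0,\qquad x_i^{(m)}=u_i+d_i .
\]
Put $e_i=x_i-x_0$, $z_i=(e_i,\dot e_i,\dots,e_i^{(m-1)})^T$ and $z_0=0$. Then
\begin{equation}\label{plant}
\dot z_i=Jz_i+b(u_i+w_i),\qquad |u_i|\le\rho,\quad |w_i|\le\Delta,
\end{equation}
where $w_i=d_i-u_0$. The ratio $\Delta/\rho$ is denoted by $\alpha$. Follower $i$ receives no messages and measures only
\begin{equation}\label{meas}
y_i=\sum_{j=0}^n a_{ij}(t)(z_i-z_j).
\end{equation}
Its clock and controller start at an unknown time $\theta_i\in[0,\theta]$. Before that time $u_i=0$, and afterwards its \emph{local time} is $t-\theta_i$. The number $\theta$ is the \emph{skew}.

All followers use the same protocol. To cover controllers with memory and with sliding modes, a \emph{protocol} is described by the set of its \emph{records}. A record is a pair $(y,u)$ of a measurement and an input that the controller allows on a local time interval $[0,s)$, $0\le s\le\infty$. An \emph{execution} is a solution of \eqref{plant}, \eqref{meas} on $[0,\infty)$ in which each pair $(y_i,u_i)$, read in local time, is a record.

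\begin{assumption}\label{prot}
The protocol has the following properties.
\begin{enumerate}[(a)]
\item Every record satisfies $|u|\le\rho$, and its restrictions to shorter intervals are records.
\item The zero pair on $[0,\infty)$ is a record. If $(y,u)$ is a record, so is $(-y,-u)$.
\item For every record on a bounded interval $[0,s)$ and every $z\in\mathbb R^m$, there is an extension to a record on $[0,\infty)$ such that, on $[s,\infty)$, $y$ is a motion with drive $u$ and $y(s)=z$.
\end{enumerate}
\end{assumption}

Part (b) says that the protocol rests at consensus and is odd. Part (c) says that the loop of one undisturbed follower linked to the leader has a solution. No continuity, finite dimension or time invariance is assumed.

\begin{definition}
Fix a set $\Omega\ni0$ of initial errors. The \emph{guaranteed error} $E(t)$ of a protocol is the supremum of $|e_i(t')|$ over all $t'\ge t$, all followers and all executions. The executions range over all $n$, all networks satisfying Assumption~\ref{graph}, all $\theta_i\in[0,\theta]$, all $|w_i|\le\Delta$ and all $z_i(0)\in\Omega$. \emph{Exact tracking by the deadline $T$} means $E(T)=0$.
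\end{definition}

\section{Main Results}\label{main}

\subsection{Sliding Mode Control with a Staircase Generator}
The first lemma is a maximum principle of the kind used for the signum estimators in \cite{CRM}.

\begin{lemma}\label{max}
Let Assumption~\ref{graph} hold. Let $s_0=0$, and let $s_1,\dots,s_n$ be absolutely continuous with
\[
\dot s_i\in-\Sgn\Big(\sum_j a_{ij}(s_i-s_j)\Big)+f_i .
\]
Then $S=\max_i|s_i|$ satisfies $\dot S\le-1+\max_i|f_i|$ almost everywhere on $\{S>0\}$.
\end{lemma}
\begin{proof}
Consider a time at which $S>0$, the hypotheses hold, and $S$ and all $s_i$ are differentiable. After changing all signs if necessary, the set $I=\{i:s_i=S\}$ is nonempty. It does not contain the leader, so some $i\in I$ senses a node outside $I$. For this $i$ the sum is positive, and $\dot s_i=-1+f_i$. Since $S-s_i$ has a minimum at this time, $\dot S=\dot s_i$.
\end{proof}

For $h>0$ define $c(h)\in\mathbb R^m$ by $c(h)^Tz_i=(D+h)^{m-1}e_i$. The control input is chosen as
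\begin{equation}\label{law}
u_i\in-\rho\Sgn\big(c(h(t-\theta_i))^Ty_i\big),\qquad t\ge\theta_i .
\end{equation}
For $m=2$ this is a surface of the type used in \cite{Chen}, applied directly to the measurement. Moving a surface in steps is known for single plants \cite{Choi}. Protocol \eqref{law} satisfies Assumption~\ref{prot}, part (c) being the existence theorem for bounded, convex-valued, upper semicontinuous inclusions \cite{Filippov}.

\begin{lemma}\label{stage}
Let $\rho=1$ and $\alpha<1$, let Assumption~\ref{graph} hold, and let all followers apply \eqref{law} with $h=1$ from time $0$. Put $M=\max_i\|z_i\|$. There are $r\in(0,1]$ and $K\ge1$, depending only on $m$ and $\alpha$, such that $M(0)\le r$ implies $M(t)\le Ke^{-t/2}M(0)$ for as long as this law is applied.
\end{lemma}
\begin{proof}
Let $s_i=c(1)^Tz_i$. The first $m-1$ entries of $z_i$ form a linear system with input $s_i$ and all eigenvalues at $-1$. Hence there is $K_1\ge1$ such that, for $t'\le t$,
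\begin{equation}\label{filter}
\|z_i(t)\|\le K_1\Big(e^{-(t-t')/2}\|z_i(t')\|+\max_{[t',t]}|s_i|\Big).
\end{equation}
Moreover $|s_i|\le2^{m-1}\|z_i\|$, and Lemma~\ref{max} applies with $|f_i|\le\alpha+2^{m-1}\|z_i\|$. Put $K_2=2^mK_1$ and $r=(1-\alpha)/(2^{m+1}K_2)$.

As long as $M\le2K_2r$, one has $\dot S\le-(1-\alpha)/2$ on $\{S>0\}$. Then $S\le S(0)$, and \eqref{filter} gives $M\le K_2M(0)\le K_2r$. By continuity these bounds persist. Since $S(0)\le2^{m-1}r\le(1-\alpha)/2$, $S$ vanishes for $t\ge1$. Now \eqref{filter} with $t'=1$ proves the claim with $K=2K_1K_2$.
\end{proof}

With these constants, set
\[
\kappa=r/4,\qquad \ell=1+2\ln(2^{m+1}K),\qquad \gamma=\kappa/(2\ell)^m .
\]
Let $\Omega_T$ be the set of initial errors with $|e^{(j)}(0)|\le\gamma\rho T^{m-j}$ for $0\le j<m$.

\begin{theorem}\label{upper}
Let $\Delta<\rho$, $T>0$, $0\le\theta\le\gamma T$ and $\Omega=\Omega_T$. Use protocol \eqref{stair}, \eqref{law} with $k_*=\sup\{k:h_k\theta\le\kappa\}$. If $\theta=0$, then $E(T)=0$. If $\theta>0$, then
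\[
E(t)\le C_1\rho\,\theta^m e^{-c_1(t-T)/\theta},\qquad t\ge T,
\]
where $c_1,C_1>0$ depend only on $m$ and $\alpha$.
\end{theorem}
\begin{proof}
Note that $h_0\theta\le2\ell\gamma\le\kappa$, so $k_*$ is defined. Put
\[
M_k(t)=\rho^{-1}\max_i\max_{0\le j<m}h_k^{m-j}|e_i^{(j)}(t)| .
\]
In the time $h_kt$ and these scaled coordinates, the gain $h_k$ and the input bound both become $1$. It is shown by induction that $M_k(t_k)\le r/2$ for all finite $k\le k_*$. For $k=0$ this follows from the definition of $\Omega_T$.

On $[t_k,t_k+\theta]$ the followers may use different gains. This interval has scaled length at most $\kappa$, and $|u_i+w_i|\le2\rho$. Hence $M_k(t_k+\theta)\le r/2+2\kappa=r$. If $k<k_*$, all followers use $h_k$ on $[t_k+\theta,t_{k+1})$, and Lemma~\ref{stage} gives
\[
M_{k+1}(t_{k+1})\le2^mM_k(t_{k+1})\le2^mKre^{-(\ell-\kappa)/2}\le r/2 .
\]

If $\theta=0$, then $h_k\to\infty$, so $z_i(T)=0$ by continuity. Lemma~\ref{stage} keeps the errors at zero afterwards.

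If $\theta>0$, then $h_{k_*}>\kappa/(2\theta)$ and $T-t_{k_*}=2\ell/h_{k_*}\ge\theta$. Lemma~\ref{stage}, applied from the time $t_{k_*}+\theta\le T$, yields
\[
|e_i^{(j)}(t)|\le K\rho\,(2\theta/\kappa)^{m-j}e^{-\kappa(t-T)/(4\theta)}
\]
for $t\ge T$ and $0\le j<m$.
\end{proof}

\begin{remark}
The size of $\Omega_T$ has the right order. A follower at rest farther than $\rho T^m/m!$ from a resting leader cannot reach it by time $T$ under any input bounded by $\rho$.
\end{remark}

\subsection{A Lower Bound for Protocols with Arbitrary Memory}

\begin{theorem}\label{lower}
Let $m\ge2$, $\Delta>0$ and $\theta>0$. There are $c_2,C_2>0$, depending only on $m$ and $\alpha$, such that every protocol satisfying Assumption~\ref{prot} has
\[
E(t)\ge c_2\rho\,\theta^m e^{-C_2t/\theta},\qquad t\ge0 .
\]
For every $\varepsilon\in(0,1)$, the bound remains true if the supremum defining $E$ is restricted to $\varepsilon$-tree networks, a leader at rest and zero initial errors.
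\end{theorem}

The idea is as follows. Let a hub sense the leader and several leaves, and let the leaves sense only the hub. If the offsets of the leaves from the hub come in opposite pairs and span $\mathbb R^m$, small changes of the weights cancel the leader's term in \eqref{meas}. The hub then measures zero while the disturbance moves it. It can also carry followers that have never measured anything, and these serve as the next leaves.

Because of the skew, states that one trajectory visits at different local times can be present simultaneously. A single trajectory thus supplies a spanning family unless it stays in a hyperplane. The next lemma shows that in the latter case it decays slowly.

\begin{lemma}\label{slow}
Let $q$ solve on $[0,\infty)$ a nontrivial homogeneous linear differential equation with constant coefficients and order less than $m$. Suppose that $|q(0)|\ge1$ and $|q^{(j)}(0)|\le1$ for $1\le j<m$. Then
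\[
\max_{[x,x+1]}|q|\ge c_0e^{-\Lambda x},\qquad x\ge0,
\]
where $\Lambda=(1+4m)^m$ and $c_0>0$ depends only on $m$.
\end{lemma}
\begin{proof}
Let $Q(D)=\prod(1-D/\lambda)$, where $\lambda$ runs with multiplicity over the characteristic roots with $|\lambda|>4m$. The constant coefficient of $Q$ is $1$. The absolute values of all its coefficients sum to at most $e^{1/4}<3/2$. Hence $f=Q(D)q$ satisfies $|f(0)|\ge1/2$.

The function $f$ solves the monic equation formed from the remaining roots. Its order $k$ is positive, since $f\ne0$. The vector $F=(f,\dots,f^{(k-1)})^T$ obeys $\dot F=AF$ with a companion matrix satisfying $\|A\|\le\Lambda$. Therefore $\|F(x)\|\ge e^{-\Lambda x}/2$.

Fix a smooth probability density $\phi$ with compact support in $(0,1/(4\Lambda))$. The matrix $\int\phi(v)e^{Av}dv$ differs from the identity by less than $1/2$ in norm, so
\[
\Big\|\int\phi(v)F(x+v)\,dv\Big\|\ge\tfrac14e^{-\Lambda x}.
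\]
Each entry of $F$ has the form $D^jQ(D)q$, with total order less than $m$. Integration by parts bounds the left side by
\[
\tfrac32\max_{j\le m}\|\phi^{(j)}\|_{L^1}\max_{[x,x+1]}|q| .
\]
This proves the lemma.
\end{proof}

For the rest of this subsection, time is divided by $\theta$, the derivative $e_i^{(j)}$ by $\rho\theta^{m-j}$, and the inputs by $\rho$. This preserves Assumption~\ref{prot} and gives
\[
\theta=\rho=1,\qquad \Delta=\alpha .
\]

A \emph{probe} consists of a start time $\vartheta\in[0,1]$, a release time $t_r\ge\vartheta$, a motion $\eta$ called its \emph{transport}, and a motion $\psi$ on $[t_r,\infty)$ called its \emph{response}. They satisfy $\psi(t_r)=\eta(t_r)$. In addition, the pair that is zero before $t_r$ and equals $\psi$ and its drive afterwards must be a record in the local time $t-\vartheta$. By Assumption~\ref{prot}, a response exists for all $\vartheta$, $t_r$ and $\eta$.

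Probes are grouped into generations. Put $I_0=[0,1]$ and $\tau_1=1$. For $g\ge1$, \emph{generation $g$} is a finite set of probes with release times at most $\tau_g$ and transports defined on $[0,\tau_g]$. It comes with a compact interval $I_g\subset[\tau_g,\infty)$, whose right end is denoted by $\tau_{g+1}$. Three conditions are imposed.
\begin{enumerate}[(G1)]
\item At every $t\in I_g$, the responses of generation $g$ span $\mathbb R^m$.
\item The transports of generation $g$ vanish at time $0$ and at all times outside $I_0\cup\dots\cup I_{g-1}$.
\item If at most one transport is taken from each generation, the absolute values of their drives sum to at most $\alpha$ wherever all of them are defined.
\end{enumerate}

\begin{lemma}\label{real}
Suppose that generations $1,\dots,G-1$ satisfy \textup{(G1)}. Let generation $G$ consist of one probe, with no interval attached, and let \textup{(G2)} and \textup{(G3)} hold for all $G$ generations. Then, for every $\varepsilon\in(0,1)$, there is an execution on an $\varepsilon$-tree network, with $u_0=0$ and zero initial errors, in which the error of one follower equals the response of the last probe from its release time on.
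\end{lemma}
\begin{proof}
\emph{The followers.} There are hubs and leaves. Each hub has a level $g$ and a motion $p$ on $[0,\tau_g]$. It has start time $1$ and always senses the leader with weight $1$.

Begin with one hub of level $G$, whose motion is the transport of the last probe. Add one leaf with the start time of that probe. It is linked to this hub until the release time and to the leader afterwards.

Fix an integer $N$, to be chosen below, and proceed recursively. Take a hub $H$ of level $g$ with motion $p$. For every $1\le j<g$, every probe $(\vartheta,t_r,\eta,\psi)$ of generation $j$, and each sign, add:
\begin{itemize}
\item a hub $H^\pm$ of level $j$ with motion $p\pm\eta$;
\item $N$ leaves with start time $\vartheta$, which are linked to $H^\pm$ until $t_r$, to $H$ from $t_r$ until $\tau_{j+1}\le\tau_g$, and to the leader afterwards.
\end{itemize}
Levels decrease, so the recursion is finite. Every leaf senses its parent with weight $1$, and a hub senses the leaves currently linked to it.

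The motion of a hub of level $g$ is a signed sum of transports from distinct generations of index at least $g$. By (G3) its drive is at most $\alpha$ in absolute value. By (G2) it starts at zero. Since $I_j\subset[\tau_g,\infty)$ for $j\ge g$, it also vanishes on $[0,\tau_g]$ outside $I_0\cup\dots\cup I_{g-1}$.

\emph{The trajectories.} Until $\tau_g$, a hub of level $g$ has state $p$, input zero, and disturbance equal to the drive of $p$. Before its release, a leaf has the state, input and disturbance of its parent, so it measures zero.

After its release, and while it is linked to $H$, a leaf has the disturbance of $H$ and the state $p\pm\psi$. Its input is the drive of $\pm\psi$. Its state is continuous at $t_r$ because $\psi(t_r)=\eta(t_r)$. It measures $\pm\psi$, so its history is a record by Assumption~\ref{prot}(a), (b).

After its release, the leaf of the last probe follows its response with zero disturbance. Any other leaf, once linked to the leader, is continued with zero disturbance by Assumption~\ref{prot}(c). The same is done for a hub of level $g$ after $\tau_g$, when it has no leaves left.

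\emph{The weights.} It remains to make each hub $H$ of level $g$ measure zero on $[1,\tau_g]$, so that its history is the zero record. Unreleased leaves contribute nothing to \eqref{meas}. Released leaves come in pairs with offsets $\pm\psi$, which cancel when their weights are $1$. Thus unit weights suffice whenever $p(t)=0$.

Now let $t\in I_j$ with $1\le j<g$. Let $Z(t)$ be the matrix whose columns are the responses $\psi_l(t)$ of generation $j$. By (G1), the vector
\[
\beta(t)=Z(t)^T\big(Z(t)Z(t)^T\big)^{-1}p(t)
\]
is continuous on $I_j$, and $\sum_l\beta_l\psi_l=p$. Let $H$ sense each leaf at $p\pm\psi_l$ with weight $1\pm\beta_l/(2N)$, and all other leaves with weight $1$. Then
\begin{equation}\label{cancel}
y_H=p-\sum_l N\Big[\Big(1+\frac{\beta_l}{2N}\Big)-\Big(1-\frac{\beta_l}{2N}\Big)\Big]\psi_l=0 .
\end{equation}
The finitely many functions $\beta_l$ are bounded and do not depend on $N$. For large $N$, all weights therefore lie in $[1-\varepsilon,1+\varepsilon]$.
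\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
\emph{Constants.} By controllability, there is $r_1\in(0,1]$ such that each $r_1b_l$ can be reached from $0$ in time $1/2$ with drive bounded by $\alpha/2$. Choose $W\in(0,1/4]$ so that any motions starting at $r_1b_1,\dots,r_1b_m$ with drives bounded by $1$ stay linearly independent for the time $2W$.

Fix a smooth function $\chi$ equal to $0$ on $(-\infty,-1]$ and to $1$ on $[0,\infty)$, and let $C_\chi=\max|\chi^{(m)}|$. Since $m\ge2$, there is $\mu\in(0,W]$ with
\begin{equation}\label{mu}
4C_\chi(\mu/W)^{m-1}\le\alpha/2 .
\end{equation}
Put $X=2\mu^m$. These constants depend only on $m$ and $\alpha$.

Generations of two types are now constructed. Type A requires
\begin{equation}\label{condA}
[\tau_g-1+\mu,\tau_g]\subset I_{g-1},
\end{equation}
which holds for $g=1$. Type B requires
\begin{equation}\label{condB}
[\tau_g-1-W,\tau_g]\subset I_0\cup\dots\cup I_{g-1}.
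\end{equation}

\emph{Type A.} Take $m$ probes with start time $0$ and release time $\tau_g$. The $l$th transport is zero until $\tau_g-1/2$ and reaches $r_1b_l$ at $\tau_g$, with drive bounded by $\alpha/2$. Put $I_g=[\tau_g,\tau_g+2W]$.

Condition (G1) holds by the choice of $W$, and (G2) follows from \eqref{condA}. Since $1-\mu+2W\ge1+W$, condition \eqref{condB} holds for $g+1$. The next generation is of type B.

\emph{Type B.} Put $s=\tau_g-1$. By Assumption~\ref{prot}, there is a record that is zero on $[0,s)$ and whose measurement on $[s,\infty)$ is a motion $\zeta$ driven by its input, with $\zeta(s)=Xb_1$. Let $\eta$ be the motion whose first entry is $X\chi((t-s)/W)$. It vanishes until $s-W$ and equals $Xb_1$ on $[s,\tau_g]$. It satisfies (G2) by \eqref{condB}. For every $\vartheta\in[0,1]$,
\begin{equation}\label{probe}
P_\vartheta=\big(\vartheta,\ s+\vartheta,\ \eta,\ \zeta(\cdot-\vartheta)\big)
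\end{equation}
is a probe. All these probes use the same record.

If there is no $\sigma\ge s+\mu$ such that $\zeta([\sigma,\sigma+\mu])$ spans $\mathbb R^m$, the construction stops. Otherwise fix such a $\sigma$, and choose $\sigma_1,\dots,\sigma_m\in[\sigma,\sigma+\mu]$ for which the vectors $\zeta(\sigma_l)$ form a basis. Put
\[
I_g=[\max\{\tau_g,\sigma+\mu\},\ \sigma+1].
\]
For $t\in I_g$, the numbers $t-\sigma_l$ lie in $[0,1]$. The responses of the probes $P_{t-\sigma_l}$ form a basis at time $t$, and hence at nearby times of $I_g$. By compactness, finitely many probes \eqref{probe} satisfy (G1). They form generation $g$.

If $\sigma+\mu\le\tau_g$, then $I_g$ begins at $\tau_g$. In this case \eqref{condB} holds for $g+1$, and the next generation is of type B. Otherwise $I_g$ has length $1-\mu$, so \eqref{condA} holds for $g+1$, and the next generation is of type A.

\emph{Verification of (G3).} In all cases $\tau_{g+1}\ge\tau_g+\mu$. The transport drives of a generation $g$ of type A are supported in $I_{g-1}$. These intervals have disjoint interiors, so type A contributes at most $\alpha/2$.

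The transport drive of a generation $g$ of type B is supported in $[\tau_g-1-W,\tau_g-1]$ and bounded by $C_\chi X/W^m$. At most $W/\mu+1\le2W/\mu$ of these intervals contain a given time. By \eqref{mu}, type B contributes at most
\[
\frac{2W}{\mu}\cdot\frac{2C_\chi\mu^m}{W^m}\le\frac\alpha2 .
\]
This count includes the transport of a step at which the construction stops.

\emph{Conclusion.} At any step $G$ of type B, Lemma~\ref{real} can be applied with $P_1$ as the last probe. It gives an execution in which one follower has the error $\zeta(t'-1)$ for all $t'\ge\tau_G$.

Suppose that the construction never stops. Then there are steps of type B with $\tau_G$ arbitrarily large, and the position error at $\tau_G$ is $X$. Hence $E(t)\ge X$ for all $t$.

Suppose that it stops at step $G$. On every interval $[\sigma,\sigma+\mu]$ with $\sigma\ge s+\mu$, the motion $\zeta$ lies in a hyperplane through the origin. There its first entry $\zeta_1$ solves a nontrivial linear equation with constant coefficients and order less than $m$, so it coincides with an entire function. The intervals overlap. Hence $\zeta_1$ coincides with a single entire function on $[s+\mu,\infty)$, and the equation of the first interval holds on this whole half-line.

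Since $\zeta(s)=2\mu^mb_1$ and the drive is bounded by $1$,
\[
\zeta_1(s+\mu)\ge\mu^m,\qquad |\zeta_1^{(j)}(s+\mu)|\le\mu^{m-j}
\]
for $1\le j<m$. Lemma~\ref{slow} therefore applies to $q(x)=\mu^{-m}\zeta_1(s+\mu+\mu x)$. The argument $x$ corresponds to the time $t'=\tau_G+\mu+\mu x$, which exceeds $t$ when $x\ge t/\mu$. Thus
\[
E(t)\ge c_0\mu^me^{-\Lambda t/\mu}.
\]
Returning to the original units proves the theorem with $c_2=\min\{2,c_0\}\mu^m$ and $C_2=\Lambda/\mu$.
\end{proof}

\begin{remark}
The input bound is used only during the first $2W$ scaled time units after a release. In the original units the measurement is then $O(\theta)$. For small $\theta$, it is therefore enough that $|u|\le\rho$ on records whose measurement stays in a fixed neighborhood of the origin. This covers fixed-time laws with superlinear terms.
\end{remark}

\begin{remark}
The condition $m\ge2$, used in \eqref{mu}, is necessary. For $m=1$ and $\Delta<\rho$, Lemma~\ref{max} shows that $u_i\in-\rho\Sgn(y_i)$ gives exact tracking from a bounded set by a network-independent deadline, for every skew.
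\end{remark}

\subsection{Optimal Accuracy and the Need for a Common Clock}
Combining the two theorems gives the following law.

\begin{corollary}\label{law2}
Let $0<\Delta<\rho$, $\Omega=\Omega_T$ and $0\le\theta\le\gamma T$. Among the protocols satisfying Assumption~\ref{prot}, exact tracking by some finite deadline is possible if and only if $\theta=0$. For $\theta>0$ and $t\ge2T$, the infimum $E^*(t)$ of $E(t)$ over these protocols satisfies
\[
c_2e^{-C_2t/\theta}\le\frac{E^*(t)}{\rho\,\theta^m}\le C_1e^{-c_1t/(2\theta)} .
\]
The upper bound is achieved by the memoryless protocol \eqref{stair}, \eqref{law}.
\end{corollary}

Call a protocol \emph{autonomous} if every record preceded by a zero segment is again a record. This includes every time-invariant controller whose internal state stays at its initial value while $y=0$. Observers, integral terms and adaptive gains are all allowed.

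\begin{corollary}\label{auto}
Let $\Delta>0$, and let $\Omega$ be a neighborhood of the origin. For every autonomous protocol satisfying Assumption~\ref{prot}, there are $c,C>0$ such that $E(t)\ge ce^{-Ct}$ for all $t\ge0$, even when $\theta=0$.
\end{corollary}
\begin{proof}
Choose $r_0$ so large that motions starting at $r_0b_1,\dots,r_0b_m$ with drives bounded by $1$ stay linearly independent on $[0,1]$. Normalize with a time unit so small that the states $\pm r_0b_l$ correspond to points of $\Omega$. Repeat the proof of Theorem~\ref{lower} with all start times equal to $0$ and with two changes.

First, by autonomy, the delayed responses in \eqref{probe} are available to followers that start at time $0$.

Second, the hubs must now measure zero on $I_0$ as well. Give each hub $N$ more leaves at each of the initial states $\pm r_0b_l$, with opposite responses for opposite signs. They are linked to the hub until time $1$ and to the leader afterwards. Their offsets span $\mathbb R^m$ on $I_0$, so \eqref{cancel} applies there too.
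\end{proof}

\section{Illustrative example}\label{ex}
The following closed-form example shows why the generator is changed in steps.

\textbf{Example 1.} Let $m=2$ and $0<\theta<T$. For local times $t<T$, consider the continuously rotating surface
\[
u\in-\rho\Sgn\big(2y_1+(T-t)y_2\big),
\]
where $y_1,y_2$ are the entries of the measurement. For $0<a\le\rho/2$, the motion $\zeta(t)=a\big((T-t)^2,-2(T-t)\big)^T$ slides on it and reaches zero at $T$.

Take a fixed graph with one hub and $4N$ leaves. Half of the leaves start at time $0$, with offsets $\pm\zeta(t)$ from the hub. The others start at time $\theta$, having coasted to the offsets $\pm\zeta(0)$, and then have the offsets $\pm\zeta(t-\theta)$.

From time $\theta$ on, let the leader accelerate with $u_0=-\Delta$, and let $d_i=0$. A hub with zero input then has the error
\[
p=\big(\Delta(t-\theta)^2/2,\ \Delta(t-\theta)\big)^T .
\]
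With $\tau=T-t$, one has $p=\beta_1\zeta(t)+\beta_2\zeta(t-\theta)$, where
\[
\beta_1=-\frac{2p_1+(\tau+\theta)p_2}{2a\theta\tau},\qquad
\beta_2=\frac{2p_1+\tau p_2}{2a\theta(\tau+\theta)} .
\]
Fix $T'\in(\theta,T)$. For large $N$, the weights $1\pm\beta_l/(2N)$ are close to one on $[\theta,T']$, and the hub measures zero by \eqref{cancel}. Its position error at $T'$ is $\Delta(T'-\theta)^2/2$.

Thus an arbitrarily small skew can cause an error of order $\Delta T^2$ just before the deadline. Under the staircase \eqref{stair}, the surfaces of the followers disagree only for a time $\theta$ at each step, and Theorem~\ref{upper} gives an error $O(\rho\theta^2)$ at $T$.

\section{Conclusions}\label{con}
For disturbed integrator chains of order at least two with bounded inputs and summed relative measurements, the best network-independent tracking rate under a small clock skew $\theta$ has been shown to be of order $1/\theta$. A staircase time-based generator attains this order. No odd protocol that rests at consensus exceeds it, regardless of memory. In this class, a common clock is therefore necessary for exact tracking by a network-independent deadline.

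The lower bound uses networks whose size depends on the protocol and on the time considered, and whose weights vary in time. It does not apply to followers that measure each neighbor separately or exchange observer states as in \cite{Chen}. Protocols that are not odd, networks with constant weights, and the best constant in the rate are left open.

\end{document}
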